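# A SIGN ARGUMENT FOR THE PENALTY APPROACH TO A BOX CONSTRAINED VARIATIONAL INEQUALITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kebaili and Benterki approximated a box constrained variational inequality problem by a nonlinear equation with a projection penalty and a parameter $r>0$. They proved that the error is $O(1/\sqrt r)$ if the operator $F$ is continuous and strongly monotone and the box contains the origin. We prove their theorem by comparing signs in one coordinate at a time. The proof needs no a priori bound, no compactness, no projection inequality and no Cauchy-Schwarz inequality. For a continuous $F$ that is strongly monotone with modulus $\alpha$, and for any nonempty box, it bounds the error by $\|F(\bar x)\|/(2\sqrt{\alpha r})$, where $\bar x$ is the solution. The bound also follows from a classical argument for Yosida approximations; our contribution is the more elementary proof for boxes.

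*Keywords:* box constrained variational inequality problem; penalty approach; strongly monotone operator; error bound

*MSC 2020:* 47J20, 65K15, 90C33

## 1. Introduction

Equilibrium models whose unknowns have lower and upper bounds lead to the box constrained variational inequality problem BVIP, see [3]. A penalty approach removes the bounds and charges for their violation, so that only a system of equations has to be solved. Approaches of this kind have been analyzed for linear [8], nonlinear [4], [7] and bounded [9] complementarity problems.

For BVIP with a continuous, strongly monotone operator and a box containing the origin, Kebaili and Benterki [5, Theorem 2.5] obtained an error of order $1/\sqrt r$, where $r$ is the penalty parameter. Their proof has four stages. It bounds the penalized solutions, bounds the operator on them by compactness, estimates the violation of the constraints, and finally decomposes the error by means of a projection.

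A shorter route is available in the theory of monotone operators, because the penalty term is the Yosida approximation of the normal cone of the box. Approximations of this type were studied by Brezis, Crandall and Pazy [2], and later by Mahey and Pham Dinh Tao [6]. After a rescaling, the square root rate is a special case of an estimate in Brezis [1, Chapter II, Theorem 2.4]. The argument behind that estimate avoids the first three stages but keeps the decomposition. It gives the simplest earlier proof known to us, and we recall it in Remark 2.4.

The aim of this note is to remove the decomposition as well. We observe that a coordinate can contribute positively to the monotonicity inequality only if the solution lies at a bound in that coordinate and the penalized solution lies beyond that bound. In such a coordinate the penalty equals the error, and the inequality $4st\leqslant(s+t)^2$ for real numbers finishes the proof. Examining the coordinates separately is a standard device in the theory of $P$-functions [3, Section 3.5], and Tian, Hu and Yang [7] have analyzed a penalty method under an assumption of $P$-function type.

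The two problems are stated below. Section 2 contains the proof and compares it with the earlier ones. Section 3 applies the bound to the algorithm of [5], Section 4 gives an example in which the bound is attained, and Section 5 concludes.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm of $\mathbb R^n$. The subscript $i$ always denotes a scalar component.

**1.1. The problem and its penalty formulation.** Let $F\colon\mathbb R^n\to\mathbb R^n$, and let
$$C=\{x\in\mathbb R^n;\ l_i\leqslant x_i\leqslant u_i,\ i=1,\dots,n\}$$
be a nonempty box. Infinite bounds and the case $l_i=u_i$ are allowed. The problem BVIP asks for a point $\bar x\in C$ with
$$\langle F(\bar x),x-\bar x\rangle\geqslant0\quad\forall\,x\in C. \tag{1.1}$$

**1.1.1. The penalized problem.** The penalty operator is $B(x)=x-\mathrm{Pr}_C(x)$, where $\mathrm{Pr}_C$ is the Euclidean projection onto $C$. Its components are
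$$B_i(x)=\begin{cases}x_i-l_i&\text{if }x_i<l_i,\\ 0&\text{if }l_i\leqslant x_i\leqslant u_i,\\ x_i-u_i&\text{if }x_i>u_i.\end{cases} \tag{1.2}$$
For $r>0$, the penalized problem asks for a point $x_r\in\mathbb R^n$ with
$$F(x_r)+rB(x_r)=0. \tag{1.3}$$

## 2. Theoretical aspect of the penalized problem

We keep two of the three assumptions of [5].

(A1) $F$ is continuous on $\mathbb R^n$.

(A2) There is $\alpha>0$ such that $\langle F(x)-F(y),x-y\rangle\geqslant\alpha\|x-y\|^2$ for all $x,y\in\mathbb R^n$.

The third assumption, $0\in C$, is not needed.

As in [5], solvability comes from a standard theorem: a variational inequality with a continuous, strongly monotone operator on a nonempty closed convex subset of $\mathbb R^n$ has exactly one solution [3, Theorem 2.3.3]. It applies to $F$ on $C$. It also applies to $F+rB$ on $\mathbb R^n$, since each $B_i$ is a continuous nondecreasing function of $x_i$ alone. Hence $\bar x$ and $x_r$ exist and are unique. The proof of the error bound uses neither this theorem nor (A1).

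**2.1. Convergence of the penalized solutions.** Let $\bar x$ solve (1.1), let $x_r$ solve (1.3), and put
$$e=x_r-\bar x,\qquad d=F(x_r)-F(\bar x).$$

**Lemma 2.1.** *If $d_ie_i>0$, then $d_i+re_i=-F_i(\bar x)$.*

*Proof.* Suppose that $d_i$ and $e_i$ are both positive. Then $(x_r)_i>\bar x_i\geqslant l_i$, so $B_i(x_r)\geqslant0$ and
$$F_i(\bar x)<F_i(x_r)=-rB_i(x_r)\leqslant0.$$
This forces $\bar x_i=u_i$, since otherwise a small increase of the $i$th coordinate of $\bar x$ would give a point $x\in C$ violating (1.1). Hence $B_i(x_r)=e_i$, and (1.3) gives $d_i=-re_i-F_i(\bar x)$.

If $d_i$ and $e_i$ are both negative, the same reasoning applies with the signs reversed and $l_i$, $u_i$ exchanged. □

The main convergence result follows at once.

**Theorem 2.2.** *Let $C$ be a nonempty box, let* (A1) *and* (A2) *hold, and let $\bar x$ and $x_r$ be the solutions of* (1.1) *and* (1.3). *Then*
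$$\|\bar x-x_r\|\leqslant\frac{\|F(\bar x)\|}{2\sqrt{\alpha r}}\quad\forall\,r>0. \tag{2.1}$$

*Proof.* If $d_ie_i>0$, Lemma 2.1 gives $4rd_ie_i\leqslant(d_i+re_i)^2=F_i(\bar x)^2$. If $d_ie_i\leqslant0$, the inequality $4rd_ie_i\leqslant F_i(\bar x)^2$ is trivial. Summing over $i$ and using (A2), we get
$$4r\alpha\|e\|^2\leqslant4r\sum_{i=1}^n d_ie_i\leqslant\|F(\bar x)\|^2.\qquad\square$$

**Remark 2.3.** Theorem 2.5 of [5] asserts that, under (A1), (A2) and $0\in C$, one has $\|\bar x-x_r\|\leqslant c_1/\sqrt r$ for some $c_1>0$ independent of $x_r$ and $r$. By (2.1), this holds for every positive $c_1\geqslant\|F(\bar x)\|/(2\sqrt\alpha)$.

The constant found in [5] is $\sqrt2L/\sqrt\alpha$, where $L$ bounds $\|F(x_r)\|$ for all $r>0$. Letting $r\to\infty$ shows that $L\geqslant\|F(\bar x)\|$. So the constant in (2.1) is at most $1/(2\sqrt2)$ times that of [5].

**Remark 2.4.** For comparison only, we recall the classical argument of [1], adapted to (1.3). Introduce $p=\mathrm{Pr}_C(x_r)$ and $b=x_r-p$. The projection inequality $\langle b,\bar x-p\rangle\leqslant0$ and (1.3) give $\langle F(x_r),p-\bar x\rangle\leqslant0$. Testing (1.1) at $p$ gives $\langle F(\bar x),p-\bar x\rangle\geqslant0$. Subtract these inequalities, decompose $e=(p-\bar x)+b$, and use (1.3) once more to obtain
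$$\alpha\|e\|^2\leqslant\langle d,e\rangle\leqslant\langle d,b\rangle=-\langle F(\bar x),b\rangle-r\|b\|^2\leqslant\|F(\bar x)\|\|b\|-r\|b\|^2.$$
Maximizing over $\|b\|$ yields (2.1).

This argument is also short, and it works for every nonempty closed convex set, whereas ours is specific to boxes. What our proof saves over it is ingredients rather than lines. The auxiliary point $p$, the projection inequality, the decomposition of $e$ and the vector estimate all disappear. Apart from (A2), only signs and one inequality between real numbers remain.

## 3. The algorithm and its convergence

The algorithm of [5] fixes $\theta>1$ and, for $k=0,1,\dots$, takes as $x^{k+1}$ the solution of (1.3) with $r=\theta^k$. We consider the full sequence, with each equation solved exactly and no stopping test.

**Corollary 3.1.** *Under* (A1) *and* (A2), *this sequence converges to $\bar x$, and*
$$\|x^{k+1}-\bar x\|\leqslant\frac{\|F(\bar x)\|}{2\sqrt\alpha}\,\theta^{-k/2},\quad k=0,1,\dots$$

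*Proof.* Take $r=\theta^k$ in (2.1). □

The algorithm is also treated in [5, Theorem 3.1] under a coercivity assumption in place of (A2). That separate statement is not considered here.

## 4. An example

Fix $r\geqslant\alpha>0$ and put $\beta=\sqrt{\alpha(r-\alpha)}$. Take $C=[0,\infty)\times\mathbb R$ and
$$F(x)=\begin{pmatrix}\alpha x_1+\beta x_2+1\\ -\beta x_1+\alpha x_2\end{pmatrix}.$$
Then (A1) holds, and (A2) holds with modulus $\alpha$. Since $F(0)=(1,0)^{\mathrm T}$, the solution of (1.1) is $\bar x=0$. Using $\alpha+\beta^2/\alpha=r$, one checks by substitution that the solution of (1.3) is
$$x_r=-\frac1{2r}\begin{pmatrix}1\\ \beta/\alpha\end{pmatrix}.$$
Therefore
$$\|\bar x-x_r\|^2=\frac{1+\beta^2/\alpha^2}{4r^2}=\frac1{4\alpha r}=\frac{\|F(\bar x)\|^2}{4\alpha r},$$
and (2.1) is an equality.

Thus, for every $r\geqslant\alpha$, the bound (2.1) is the best possible one in terms of $\alpha$, $r$ and $\|F(\bar x)\|$ alone. The operator in this example depends on $r$, so the example does not exclude faster convergence for a fixed $F$.

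## 5. Conclusion

For a continuous, strongly monotone operator on a box, the convergence theorem of [5] reduces to one scalar identity, which is found by inspecting signs. The resulting proof does not require the box to contain the origin, and it gives an explicit constant that is attained.
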